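# A counting proof of the equivalence of the column-wise and row-wise vine matrix algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure of a vine copula can be stored in a triangular matrix. Pfeifer and Kovács showed that two algorithms for this task, one working by columns and one by rows, return the same matrix when they use the same perfect elimination ordering. We give a short proof from the definitions. A pigeonhole argument arranges the clusters of the vine in a triangular array, and both algorithms turn out to record the differences between consecutive sets in its columns. The proof covers every perfect elimination ordering. It also shows that each step of both algorithms is well defined, and that the diagonal determines the matrix.

## 1 Introduction and related work

Vine copulas build a multivariate dependence model out of bivariate pieces, and they are widely used in statistics and finance (Aas et al., 2009; Czado, 2019). The pieces are indexed by the edges of a sequence of trees, the regular vine of Bedford and Cooke (2002). For computation, this sequence is usually stored as a matrix.

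The matrix representation is due to Morales-Nápoles, who used it to count vines (see Morales-Nápoles, 2011). Dißmann et al. (2013) based their likelihood and sampling algorithms on it. Nagler et al. (2020, Section S1.4) note that the matrix is unique once its diagonal is fixed. The usual construction fills one column, deletes a variable, and continues with the smaller vine that remains (see, for example, Kiriliouk et al., 2023).

Pfeifer and Kovács (2022) wrote this construction as an explicit algorithm. They also introduced the perfect elimination orderings of a vine, and a second algorithm that fills the matrix by rows. Their main theorem says that the two outputs coincide whenever their diagonals do.

Their proof is the only one of this equivalence that we know. It first establishes the running intersection property. It then shows that the conditioned variables of the last edge occur only in leaves, and deduces that deleting one of them leaves a vine. A separate induction handles the row-wise algorithm. Finally, the outputs are compared on the bottom row, on the first subdiagonal and on the remaining subdiagonals.

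We replace this chain of results by one count (Theorem 1), which gives a formula for every entry of the matrix. We need neither the running intersection property, nor any fact about leaves, nor the fact that deleting a variable leaves a vine. No result from the literature is assumed.

Several ingredients have close predecessors.

- The orderings that we call nested are, read backwards, the sampling orders of Cooke et al. (2015), who proved that there are $2^{n-1}$ of them. They correspond to the maximal chains of the vine poset of Tran et al. (2024).
- The maximum matrix of Dißmann et al. (2013) finds the column of a set from its extreme element, in a vine matrix that is already given. We use the same indexing to construct the matrix.
- The closest argument is in Tran et al. (2026, proofs of Lemma 2.12 and Proposition 2.16). Counting rank by rank, they observe that the sets lost by deleting a conditioned variable of the last edge form a chain. That chain is the first column of our array. Their count relies on the splitting lemma, which says that the remaining sets form a vine. Counting all columns at once makes this lemma unnecessary.

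Section 2 gives the definitions. Section 3 constructs the array and identifies the perfect elimination orderings. Section 4 states the two algorithms and proves the main theorem, and Section 5 concludes.

## 2 Preliminaries

Throughout, $n\ge 2$ and $V=\{1,\dots,n\}$.

### 2.1 Graph structures

Let $r=(r_1,\dots,r_n)$ be an ordering of $V$. The *leader* of a nonempty subset of $V$ is the element of that subset which comes first in $r$. The *tails* of $r$ are the sets $R_j=\{r_j,\dots,r_n\}$.

**Definition 1.** The ordering $r$ is a *perfect elimination ordering* of a graph on $V$ if, for every vertex, its neighbours that come later in $r$ form a clique.

### 2.2 Vine structures

We use the definitions of Pfeifer and Kovács. Remark 1 relates them to the classical proximity condition.

**Definition 2.** A *vine* on $V$ is a sequence of trees $T_1,\dots,T_{n-1}$ with the following properties.

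- The nodes of $T_k$, called *clusters*, are $n-k+1$ subsets of $V$, each of size $k$.
- Adjacent clusters $A,B$ satisfy $|A\triangle B|=2$.
- The clusters of $T_{k+1}$ are the sets $A\cup B$, one for each edge $AB$ of $T_k$.

The edge $AB$ has *union* $A\cup B$, *conditioned pair* $A\triangle B$ and *label* $A\triangle B\mid A\cap B$.

We append a tree $T_n$ whose only cluster is $V$, the union of the only edge of $T_{n-1}$. To match the rows of the matrix, we call $T_{n-i+1}$ *level $i$*. Thus **level $i$ has exactly $i$ clusters**, each of size $n-i+1$. For $i\ge2$, taking unions is a bijection from the edges of level $i$ to the clusters of level $i-1$.

**Definition 3.** Let $G_i$ be the graph on $V$ in which two vertices are adjacent when some cluster of level $i$ contains both. A *perfect elimination ordering of the vine* is a common perfect elimination ordering of $G_1,\dots,G_n$.

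The graph $G_1$ is complete, so appending $T_n$ imposes no condition. The graph $G_{n-1}$ is the tree $T_1$ itself.

**Definition 4.** A lower triangular $n\times n$ matrix $M=(m_{i,j})$ *encodes* the vine if, for each $i\ge 2$, the expressions
$$\{m_{j,j},m_{i,j}\}\mid\{m_{i+1,j},\dots,m_{n,j}\},\qquad j=1,\dots,i-1,$$
are the labels of the $i-1$ edges of level $i$, in some order.

## 3 Graphical representations of regular vines

### 3.1 Vine representation using an array of clusters

**Definition 5.** An ordering is *nested* if all its tails are clusters.

**Theorem 1.** *For a nested ordering, the $i$ clusters of level $i$ have the leaders $r_1,\dots,r_i$, each occurring once.*

*Proof.* The tail $R_j$ is a cluster of level $j$ with leader $r_j$. Every cluster of a level $\ell<n$ is the union of two clusters of level $\ell+1$, and one of these has the same leader as the union. Hence $r_j$ leads a cluster on every level $i\ge j$. So each of $r_1,\dots,r_i$ leads a cluster of level $i$, and that level has only $i$ clusters. $\square$

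For a nested ordering and $j\le i$, write $C_{i,j}$ for the cluster of level $i$ with leader $r_j$. These sets form a lower triangular array, with $C_{j,j}=R_j$ and $C_{n,j}=\{r_j\}$. The edges of the vine can be read from it.

**Theorem 2.** *Let $r$ be nested and let $j<i$. Exactly one edge $e_{i,j}$ of level $i$ joins $C_{i,j}$ to a cluster $C_{i,p}$ with $p>j$. Its union is $C_{i-1,j}$. If $x_{i,j}$ is defined by*
$$C_{i-1,j}\setminus C_{i,j}=\{x_{i,j}\},\tag{1}$$
*then*
$$C_{i,j}\setminus C_{i,p}=\{r_j\},\qquad C_{i,p}\setminus C_{i,j}=\{x_{i,j}\}.\tag{2}$$

*Proof.* The union of an edge $C_{i,h}C_{i,p}$ with $h<p$ has leader $r_h$, so it equals $C_{i-1,h}$. Exactly one edge has union $C_{i-1,j}$, so exactly one edge has $h=j$. Each end of this edge has just one element that the other lacks. For $C_{i,j}$ this element is $r_j$, since $r_j$ precedes the leader of $C_{i,p}$. For $C_{i,p}$ it is the element of the union outside $C_{i,j}$. $\square$

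In particular, the edges of level $i$ are $e_{i,1},\dots,e_{i,i-1}$. Starting from $C_{n,j}=\{r_j\}$ and applying (1) repeatedly gives
$$C_{i,j}=\{r_j\}\cup\{x_{i+1,j},\dots,x_{n,j}\}\qquad (j\le i).\tag{3}$$

Let $X(r)$ be the lower triangular matrix with diagonal $r$ and with the entries $x_{i,j}$ below it. We will show that both algorithms return this matrix.

**Example 1.** The running example of Pfeifer and Kovács has the following edges, with set braces omitted.

| Tree | Level | Edges |
|---|---|---|
| $T_1$ | 5 | 1–2, 2–3, 3–4, 3–5 |
| $T_2$ | 4 | 12–23, 23–34, 23–35 |
| $T_3$ | 3 | 123–234, 123–235 |
| $T_4$ | 2 | 1234–1235 |

The ordering $r=(4,1,2,3,5)$ is nested. Sorting each level by leaders, and then taking differences down the columns, gives
$$
(C_{i,j})=\begin{bmatrix}
12345&&&&\\
1234&1235&&&\\
234&123&235&&\\
34&12&23&35&\\
4&1&2&3&5
\end{bmatrix},
\qquad
X(r)=\begin{bmatrix}
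4&&&&\\
5&1&&&\\
1&5&2&&\\
2&3&5&3&\\
3&2&3&5&5
\end{bmatrix}.
$$

Next we list the nested orderings. A *choice sequence* is an element $\sigma\in\{\min,\max\}^{n-1}$. It defines an ordering $r^\sigma$ as follows. Start with $R_1=V$. For $j=1,\dots,n-1$, take the edge whose union is the cluster $R_j$, let $r_j$ be the element of its conditioned pair selected by $\sigma_j$, and put $R_{j+1}=R_j\setminus\{r_j\}$. This set is an end of the edge, so it is again a cluster. Finally, let $r_n$ be the element of $R_n$.

**Theorem 3.** *The map $\sigma\mapsto r^\sigma$ is a bijection from the choice sequences to the nested orderings.*

*Proof.* Each $r^\sigma$ is nested by construction. If $r$ is nested and $j<n$, the edge with union $R_j=C_{j,j}$ is $e_{j+1,j}$, and its conditioned pair contains $r_j$ by (2). So at each step exactly one value of $\sigma_j$ selects $r_j$. $\square$

### 3.2 Vine representation using chordal graphs

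**Theorem 4.** *An ordering is a perfect elimination ordering of the vine if and only if it is nested.*

*Proof.* Let $r$ be nested, and let $u$ be a later neighbour of $r_j$ in $G_i$. Take the largest $h$ with $r_j,u\in C_{i,h}$. Then $h\le\min(i,j)$. If this inequality were strict, (2) would give a cluster $C_{i,p}\supseteq C_{i,h}\setminus\{r_h\}$ with $p>h$, and that cluster would still contain $r_j$ and $u$. Hence $h=\min(i,j)$, whichever $u$ was chosen. So $r_j$ and all its later neighbours lie in one cluster of level $i$, and $r$ is a perfect elimination ordering.

A nested ordering exists by Theorem 3. Applying the last conclusion to the leader of a clique shows that no clique of $G_i$ has more than $n-i+1$ vertices.

Now let $r$ be any perfect elimination ordering of the vine. If two clusters of level $i$ had the same leader, their union would consist of that leader and some of its later neighbours. It would thus be a clique of $G_i$ with more than $n-i+1$ vertices. So the $i$ clusters have distinct leaders. A set of size $n-i+1$ has its leader among $r_1,\dots,r_i$, so one of these clusters has leader $r_i$. The only set of that size with leader $r_i$ is $R_i$. Hence every tail is a cluster. $\square$

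**Remark 1.** The results also apply to regular vines in the sense of Bedford and Cooke. There the nodes of $T_{k+1}$ are the edges of $T_k$, and two of them may be adjacent only if they share an endpoint. A connected set of $m$ nodes of $T_{k+1}$ is therefore the edge set of a subtree of $T_k$ with $m+1$ nodes. Descending to $T_1$, we see that a node of $T_k$ involves exactly $k$ variables and an edge exactly $k+1$. This gives the size conditions of Definition 2. Repeatedly passing from an edge to one of its ends produces a nested ordering. The proof of Theorem 1, applied to nodes, then shows that distinct nodes of a tree have distinct sets of variables.

## 4 Matrix encoding of vine structures

We restate the two algorithms of Pfeifer and Kovács in terms of levels. Both leave zeros above the diagonal.

### 4.1 The column-wise algorithm

**Algorithm 1** (after Morales-Nápoles). *Input:* a vine and a choice sequence $\sigma$. Initially no edge is marked.

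1. For $j=1,\dots,n-1$:
   - (a) Take the unmarked edge of level $j+1$ and mark it. Let $m_{j,j}$ be the element of its conditioned pair selected by $\sigma_j$, and let $m_{j+1,j}$ be the other element.
   - (b) For $i=j+2,\dots,n$, take the unmarked edge of level $i$ whose conditioned pair contains $m_{j,j}$, and mark it. Let $m_{i,j}$ be the other element of that pair.
2. Let $m_{n,n}$ be the variable not yet on the diagonal.

The minimal index version of Pfeifer and Kovács is the case $\sigma=(\min,\dots,\min)$. In that case $n$ is never selected, so $m_{n,n}=n$. They allow the other choices when counting orderings.

### 4.2 The cherry tree algorithm

**Algorithm 2.** *Input:* a vine and a perfect elimination ordering $r$ of it.

1. Put $m_{j,j}=r_j$ for all $j$. For $j<n$, let $m_{n,j}$ be the neighbour of $r_j$ in $T_1$ that lies in $\{r_{j+1},\dots,r_n\}$.
2. For $i=n-1,\dots,2$, for $j=i-1,\dots,1$, and for $k=j+1,\dots,i$, form
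$$A=\{m_{k,k}\}\cup\{m_{i+1,k},\dots,m_{n,k}\},\qquad B=\{m_{j,j}\}\cup\{m_{i+1,j},\dots,m_{n,j}\}.$$
If $A$ and $B$ are adjacent on level $i$, let $m_{i,j}$ be the element of $A\setminus B$.

### 4.3 Equivalence of the algorithms

We call an algorithm *well defined* if every object it asks for exists and is unique, and every entry receives exactly one value.

**Theorem 5 (main theorem).** *For every vine, the following hold.*

1. *For every choice sequence $\sigma$, Algorithm 1 is well defined and returns $X(r^\sigma)$. The diagonals obtained in this way are exactly the perfect elimination orderings of the vine.*
2. *For every perfect elimination ordering $r$, Algorithm 2 is well defined and returns $X(r)$.*
3. *For every perfect elimination ordering $r$, the matrix $X(r)$ encodes the vine, and no other matrix with diagonal $r$ does.*

*In particular, the outputs of Algorithms 1 and 2 are equal whenever their diagonals are equal.*

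*Proof.* *Part 1.* Form the array for $r=r^\sigma$. Suppose that, when column $j$ is begun, the marked edges are exactly the $e_{i,h}$ with $h<j$. This is true for $j=1$. The unmarked edges of each level $i>j$ are then $e_{i,j},\dots,e_{i,i-1}$.

On level $j+1$ only $e_{j+1,j}$ is unmarked. Its union is $R_j$, so step (a) puts $m_{j,j}=r_j$ by the definition of $r^\sigma$. On every level $i>j$, the edge $e_{i,j}$ has conditioned pair $\{r_j,x_{i,j}\}$ by (2). The other unmarked edges do not involve $r_j$, because their unions have later leaders. So steps (a) and (b) mark exactly the edges $e_{i,j}$, $i>j$, and write $m_{i,j}=x_{i,j}$. This completes the induction, and step 2 writes $r_n$. The statement about diagonals follows from Theorems 3 and 4.

*Part 2.* The ordering $r$ is nested by Theorem 4. By Theorem 2 with $i=n$, the only later neighbour of $r_j$ in $T_1$ is $x_{n,j}$, for $j<n$. So step 1 writes the diagonal and the last row of $X(r)$. Suppose that rows $i+1,\dots,n$ agree with $X(r)$. By (3), the sets formed in step 2 are $A=C_{i,k}$ and $B=C_{i,j}$. By Theorem 2 they are adjacent for exactly one $k>j$, and for that $k$ we have $A\setminus B=\{x_{i,j}\}$. So row $i$ also agrees with $X(r)$.

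*Part 3.* By (2) and (3), the label of $e_{i,j}$ is $\{r_j,x_{i,j}\}\mid\{x_{i+1,j},\dots,x_{n,j}\}$. Hence $X(r)$ encodes the vine.

Let $M$ be any encoding matrix with diagonal $r$, and fix $i\ge2$. The $j$-th expression in Definition 4 is the label of $e_{i,\pi(j)}$, for some permutation $\pi$ of $\{1,\dots,i-1\}$. The union of this edge contains $r_j$ and has leader $r_{\pi(j)}$, so $\pi(j)\le j$ for all $j$. Thus $\pi$ is the identity, and comparing conditioned pairs gives $m_{i,j}=x_{i,j}$. $\square$

**Example 2.** In Example 1, the edge $e_{4,2}$ joins $C_{4,2}=12$ to $C_{4,3}=23$, and its label is $13\mid2$. Algorithm 1 obtains $m_{4,2}=3$ as the partner of $r_2=1$ in this label. Algorithm 2 obtains it from $23\setminus12$, and formula (1) obtains it from $123\setminus12$.

Pfeifer and Kovács also show that a vine has at least $2^{n-1}$ perfect elimination orderings. This bound is exact, in agreement with the count of sampling orders by Cooke et al. (2015).

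**Theorem 6.** *A vine on $n$ variables has exactly $2^{n-1}$ perfect elimination orderings.*

*Proof.* By Theorems 3 and 4, they are in bijection with the choice sequences. $\square$

## 5 Conclusions

Under a perfect elimination ordering, the clusters of each tree of a vine have distinct leaders. Sorting by leaders therefore places all the clusters in a triangular array whose columns are chains of sets, and the vine matrix lists the successive differences along these chains. The two algorithms agree because both compute the entry in position $(i,j)$ from the same edge $e_{i,j}$. They differ in the order in which they visit these edges.

## References

Aas, K., Czado, C., Frigessi, A., Bakken, H. (2009). Pair-copula constructions of multiple dependence. *Insurance: Mathematics and Economics* 44, 182–198.

Bedford, T., Cooke, R. M. (2002). Vines—a new graphical model for dependent random variables. *Annals of Statistics* 30, 1031–1068.

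Cooke, R. M., Kurowicka, D., Wilson, K. (2015). Sampling, conditionalizing, counting, merging, searching regular vines. *Journal of Multivariate Analysis* 138, 4–18.

Czado, C. (2019). *Analyzing Dependent Data with Vine Copulas*. Springer.

Dißmann, J., Brechmann, E. C., Czado, C., Kurowicka, D. (2013). Selecting and estimating regular vine copulae and application to financial returns. *Computational Statistics & Data Analysis* 59, 52–69. arXiv:1202.2002.

Kiriliouk, A., Lee, J., Segers, J. (2023). X-vine models for multivariate extremes. arXiv:2312.15205.

Morales-Nápoles, O. (2011). Counting vines. In D. Kurowicka and H. Joe (eds.), *Dependence Modeling: Vine Copula Handbook*. World Scientific.

Nagler, T., Krüger, D., Min, A. (2020). Stationary vine copula models for multivariate time series. arXiv:2008.05990.

Pfeifer, D., Kovács, E. A. (2022). Matrix and graph representations of vine copula structures. arXiv:2205.04783.

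Tran, H. M., Tran, T. N., Tsujie, S. (2024). Vines and MAT-labeled graphs. *Forum of Mathematics, Sigma* 12. arXiv:2311.17793.

Tran, H. M., Tran, T. N., Tsujie, S. (2026). An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains. arXiv:2605.20629.
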